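\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\PG}{\mathbb P^{\rm Gin}}\newcommand{\HS}{{\rm HS}}\newcommand{\bi}{\mathbf i}

\title[Universality in relative error]{Universality in relative error for extreme eigenvalues of i.i.d.\ matrices, and the probability of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $X$ be an $n\times n$ matrix with i.i.d.\ centered sub-Gaussian entries of variance $1/n$, either real or complex with vanishing pseudo-variance, and let $\{\sigma_i\}$ be its eigenvalues. No density, symmetry or matching of higher moments is assumed. For every $\varepsilon>0$ we prove that
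$$\PP(\max_i\Re\sigma_i\le r)=(1+O(n^{-c}))\,\PG(\max_i\Re\sigma_i\le r)+O(e^{-n^{1/3-\varepsilon}})$$
uniformly in $r\ge1-n^{-1/3-\varepsilon}$. The same holds for the upper tail and for the spectral radius. These estimates come from a coupling of all eigenvalues in $\{|z|\ge 1-n^{-1/3-\varepsilon}\}$. In particular, the probability that May's model is stable at its critical point is asymptotic to the Ginibre one. For complex entries it equals $\exp(-an^{1/4}+b+o(1))$, with explicit $a,b$ that do not depend on the entry law.
\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F10, 60G70

\section{Introduction}

Let $\FF=\RR$ $(\beta=1)$ or $\FF=\CC$ $(\beta=2)$. Consider an $n\times n$ matrix $X$ whose entries are independent copies of $n^{-1/2}\xi$, where $\xi\in\FF$, and denote its eigenvalues by $\sigma_1,\dots,\sigma_n$. A standard Gaussian $\xi$ gives the Ginibre ensemble over $\FF$, whose law we write as $\PG$. In the model of May \cite{May}, the system $\dot u=(X-r)u$ is stable when $\max_i\Re\sigma_i<r$, and the critical value of $r$ is $1$.

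We first recall what is known about the extremes. For the Ginibre ensembles, the Gumbel law was proved for the spectral radius by Rider \cite{Rider} and Rider and Sinclair \cite{RS}, and for the rightmost eigenvalue in \cite{Bender,AP,CESX}. Cipolloni, Erd\H os and Xu \cite{CEX} extended both laws to complex i.i.d.\ matrices; local universality at the edge had been proved in \cite{CES}. Following Ma and Meng \cite{MM}, Hu and Ma \cite{HM} determined the speed of convergence. With
$$Z_n=\sqrt{4n\gamma_n}\Big(\max_i\Re\sigma_i-1-\sqrt{\frac{\gamma_n}{4n}}\Big),\qquad \gamma_n=\frac{\log n-5\log\log n-\log(2\pi^4)}2,$$
they found the Kolmogorov distance from $Z_n$ to its limit to be $\frac{25\log\log n}{4e\log n}(1+o(1))$. They passed from Ginibre to complex i.i.d.\ matrices through the estimate
\begin{equation}\label{additive}
|\PP(Z_n\le x)-\PG(Z_n\le x)|\lesssim n^{-c},
\end{equation}
which comes from the Green function comparison of \cite{CEX}.

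The error in \eqref{additive} is additive, so it says nothing about events rarer than a power of $n$. Stability at the critical point, which corresponds to $x=-\gamma_n$, is such an event. The Gumbel law is no guide there either: it suggests the probability $\exp(-n^{1/2+o(1)})$, and this turns out to be wrong.

Rare values of the extremes have mostly been studied for Gaussian entries; see \cite{CMV,Half} for lower tails and \cite{XZ} for upper tails. The paper \cite{XZ} also gives small deviation bounds for i.i.d.\ matrices, by the method of \cite{CEX}. The work closest to ours is that of Han \cite{Han}. For fixed $r>1$ he finds the exponential rate of $\PP(\max_i|\sigma_i|>r)$ under sharp sub-Gaussian conditions. For fixed $r<1$ he proves $\PP(\max_i|\sigma_i|\le r)\le e^{-cn^2}$ when the entries are sub-Gaussian with bounded density. We know of no earlier result that gives superpolynomially small lower tail probabilities up to a factor $1+o(1)$ for general entries.

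The purpose of this paper is to prove \eqref{additive} with a \emph{relative} error, under the following assumption.

\begin{assumption}\label{ass}
$\EE\xi=0$, $\EE|\xi|^2=1$, and $\EE e^{c_0|\xi|^2}<\infty$ for some $c_0>0$. If $\beta=2$, then also $\EE\xi^2=0$.
\end{assumption}

Random signs and centered Bernoulli variables are included.

\begin{thm}\label{TH1}
Let Assumption \ref{ass} hold and let $\varepsilon\in(0,1/3)$. Let $N_r$ denote either $\#\{i:\Re\sigma_i>r\}$ or $\#\{i:|\sigma_i|>r\}$. There is $c=c(\varepsilon)>0$ such that, for sufficiently large $n$, all $r\ge1-n^{-1/3-\varepsilon}$ and all sets $E$ of integers,
$$|\PP(N_r\in E)-\PG(N_r\in E)|\le n^{-c}\,\PG(N_r\in E)+e^{-n^{1/3-\varepsilon}}.$$
\end{thm}

The choices $E=\{0\}$ and $E=\{1,2,\dots\}$ give the two tails of the rightmost eigenvalue and of the spectral radius. Theorem \ref{TH1} follows from a statement about the whole outer layer of the spectrum.

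\begin{thm}\label{TH2}
Let Assumption \ref{ass} hold and let $\varepsilon\in(0,1/3)$. There is $c=c(\varepsilon)>0$ such that, for sufficiently large $n$, the matrix $X$ can be coupled with a random matrix $X'$ with the following properties.

{\rm (i)} The law of $X'$ has a density with respect to $\PG$ that takes values in $[1-n^{-c},1+n^{-c}]$.

{\rm (ii)} With probability at least $1-e^{-n^{1/3-\varepsilon}}$, the eigenvalues of $X$ and $X'$ can be numbered so that
$$|\sigma_i-\sigma_i'|\le e^{-n^{1/3-\varepsilon}}\quad\text{whenever}\quad\max(|\sigma_i|,|\sigma_i'|)\ge1-n^{-1/3-\varepsilon}.$$
\end{thm}

The exponent $1/3$ is large enough to reach May's critical point. Theorem \ref{TH3} below shows that, under Assumption \ref{ass},
$$\PP(\max_i\Re\sigma_i\le1)=(1+O(n^{-c}))\,\PG(\max_i\Re\sigma_i\le1).$$
For $\beta=2$ both sides equal $\exp(-an^{1/4}+b+o(1))$, with $a\approx0.105$.

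\begin{rmk}
Theorem \ref{TH1} fails if one only assumes that all moments are finite, because one large diagonal entry creates an outlier. We do not claim that the exponent $1/3$ is optimal, and we have not optimized $c$. The theorem does not give the asymptotics of $\PP(\max_i|\sigma_i|\le1)$, whose logarithm has order $\sqrt n$ for the complex Ginibre ensemble.
\end{rmk}

We now sketch the proof, which uses neither Girko's formula nor a local law for $X$. We run $K\approx n^{2/3}$ steps of the Arnoldi iteration from two random vectors. The resulting matrix of coefficients $H$ determines the outer eigenvalues with stretched exponential accuracy, so it suffices to show that the likelihood ratio of $H$ with respect to the Gaussian model is close to one. The Arnoldi \emph{vectors} can detect the entry law, but $H$ does not record them, and its likelihood ratio is therefore an average over a Haar matrix. We expand this average to a degree close to $n$. The terms are bounded by Weingarten calculus and the remainder by concentration of measure. All estimates on the likelihood ratio are made in the Gaussian model.

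The Gaussian Hessenberg model is classical; see \cite{KV}. Han \cite{Han} also compares Arnoldi observations under two entry laws, on the scale $e^{-cn^2}$ and for bounded densities. Expanding a likelihood ratio by degree is familiar from \cite{KWB}. The new step here is Proposition \ref{key}, which controls the full likelihood ratio of $H$ up to a factor $1+o(1)$.

Below, $C,c>0$ are constants that may depend on the law of $\xi$ and on fixed parameters, $f\lesssim g$ means $f\le Cg$, and $n$ is large. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Section 2 contains the estimates, Section 3 proves Theorems \ref{TH1} and \ref{TH2}, and Section 4 treats the critical point.

\section{Preparation work}

Fix $\kappa\in(0,1/12)$ and set
$$M=\lfloor n^{2/3-\kappa}\rfloor,\quad K=2M,\quad R=n^{1-\kappa},\quad D=\lfloor R/\log^2n\rfloor,$$
$$\delta=e^{-n^{1/3}},\qquad\tau=n^{-\kappa/4},\qquad\eta=n^{-\kappa/12}.$$
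Let $X_\delta=\sqrt{1-\delta^2}X+\delta X^{\rm Gin}$, where $X^{\rm Gin}$ is an independent Ginibre matrix, and let $\xi_\delta$ denote an entry of $\sqrt nX_\delta$.

\subsection{The Arnoldi matrix and its likelihood ratio}

Let $G$ be either $\sqrt nX_\delta$ or a standard Gaussian matrix. Let $(v_1,v_2)$ be an independent, uniformly distributed orthonormal pair in $\FF^n$. For $l=1,\dots,K$, let $v_{l+2}$ be the normalized component of $Gv_l$ orthogonal to $v_1,\dots,v_{l+1}$. Put
$$V=(v_1,\dots,v_K),\qquad V_+=(v_1,\dots,v_{K+2}),\qquad W=GV=V_+H.$$
For a polynomial $q$ of degree at most $M$, the coordinates of $q(G)v_1$ and $q(G)v_2$ in the basis $V_+$ are functions of the $(K+2)\times K$ matrix $H$.

\emph{In the rest of this section $\PP$ and $\EE$ refer to the Gaussian model.} Exposing the columns of $W$ one at a time gives the following standard facts.
\begin{itemize}
\item $W$ is a standard Gaussian matrix. Given $(V_+,H)$, the matrix $G$ is distributed as $WV^*+\widetilde G(1-VV^*)$, with $\widetilde G$ standard Gaussian.
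\item The entries of $H$ are independent. The $H_{al}$ with $a\le l+1$ are standard Gaussian, $H_{l+2,l}$ is the norm of a standard Gaussian vector in $\FF^{n-l-1}$, and the other entries vanish.
\item $V_+$ consists of the first $K+2$ columns of a Haar matrix $U$ that is independent of $H$.
\end{itemize}

Identify $\FF$ with $\RR^\beta$. For $a,b\in\FF$, let $a+\bi b$ be the point of $\CC^\beta$ with real part $a$ and imaginary part $b$. Thus $\bi$ is distinct from the imaginary unit of $\FF$. Extend the real scalar product $\langle\cdot,\cdot\rangle$ bilinearly, and define
$$\Psi(\vartheta)=e^{-\beta\langle\vartheta,\vartheta\rangle/2}\,\EE e^{\beta\langle\vartheta,\xi_\delta\rangle},\qquad\vartheta\in\CC^\beta.$$
By Assumption \ref{ass}, uniformly in $n$,
\begin{equation}\label{Psi}
|\Psi(\vartheta)|\le e^{C|\vartheta|^2},\qquad\Psi(\vartheta)=1+O(|\vartheta|^3)\ \text{ as }\vartheta\to0 .
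\end{equation}
Let $Y$ be an independent standard Gaussian $n\times K$ matrix, and set
$$\theta=WV^*+\bi YV^*,\qquad A(s)=\prod_{i,j=1}^n\Psi(s\theta_{ij})=\sum_{d\ge0}A_ds^d .$$
Then $A_0=1$ and $A_1=A_2=0$.

\begin{lem}\label{ident}
{\rm (i)} The law of $(V_+,H)$ for $G=\sqrt nX_\delta$ has density $L_*=\EE_YA(1)$ with respect to its Gaussian law.

{\rm (ii)} Every holomorphic polynomial $f$ satisfies $\EE f(\theta)=f(0)$.
\end{lem}

\begin{proof}
(i) Let $x$ be a row of $\sqrt nX_\delta$. For fixed $V$, let $p_V$ be the density of $xV$, and let $\gamma$ be the standard Gaussian density on $\FF^K$. The density $L_*$ is the conditional expectation of the likelihood ratio of $G$ given $(V_+,H)$. The rows of $G$ are conditionally independent, so $L_*=\prod_i(p_V/\gamma)(W_i)$, where $W_i$ is the $i$th row of $W$. For a standard Gaussian $y\in\FF^K$, the definition of $\Psi$ gives
$$\gamma(w)\,\EE_y\prod_j\Psi\big(((w+\bi y)V^*)_j\big)=\Big(\frac\beta{2\pi}\Big)^{\beta K}\int_{\FF^K}\EE_xe^{\beta\langle w+\bi y,\,xV-w\rangle}\,dy.$$
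The integral converges absolutely because $\delta>0$. By Laplace inversion the right side is $p_V(w)$.

(ii) Write $Y=G'V$, with $G'$ an independent copy of $G$. Given $(V_+,H,Y)$, the matrix $G+\bi G'-\theta$ is invariant in law under multiplication by $e^{\bi\phi}$. Hence $\EE f(\theta)=\EE f(G+\bi G')$. The same invariance for $G+\bi G'$ shows that this equals $f(0)$.
\end{proof}

Take $U$ in $SO(n)$ or $SU(n)$, with $\sqrt n$ times the Hilbert--Schmidt metric, and regard $H$ as a $1$-Lipschitz function of independent Gaussian variables. Together with $Y$, this product space satisfies a logarithmic Sobolev inequality with an absolute constant \cite[Section 4.4]{AGZ}. By \cite{AS}, locally Lipschitz functions satisfy
\begin{equation}\label{conc}
\|F-\EE F\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p,\qquad p\ge2.
\end{equation}
We put $\Lambda=1+(\|H\|+\|Y\|)/\sqrt n$. Since $\|H\|=\|W\|$, we have $\|\Lambda\|_{4n}\le C$ and $\PP(\Lambda>4)\le e^{-cn}$.

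\subsection{Estimates on the terms of degree at most $D$}

Fix $3\le d\le D$ and put $p=\lceil n^{1/3}/d\rceil$, $x=\sqrt{pdK/n}$ and $\nu=n/d$. Then
\begin{equation}\label{sizes}
x^2\le\eta^8d,\qquad x\le\eta^2n^{1/3},\qquad\nu\ge\eta^{-12},\qquad x+d+d/x=o(n).
\end{equation}
An array $m=(m_{ij})$ of nonnegative integers with sum $d$ defines a multigraph on $\{1,\dots,n\}$ with $d$ edges and $2d$ half-edges. A pairing $\pi$ of the half-edges joins the edges into cycles, and we let $c(\pi)$ be their number. Define
$$\mathcal Z(m)=\sum_\pi x^{c(\pi)},$$
where $\pi$ runs over the pairings that only join half-edges at the same vertex.

For $\beta=2$ we use the linear coordinates $a+ib$ and $\bar a+i\bar b$ of $a+\bi b\in\CC^2$. Let $B_1$ and $B_2$ be $H$ and $U^*Y$, padded with zeros to size $n\times n$. Put $B=B_1+iB_2$ and $B^\dagger=B_1^*+iB_2^*$. These matrices are independent of $U$, and the coordinates of $\theta_{ij}$ are $(UBU^*)_{ij}$ and $(UB^\dagger U^*)_{ji}$. For $\beta=1$ the two coincide. In this subsection we take $U$ in $O(n)$ or $U(n)$, and $\EE_U$ is the expectation with $B_1,B_2$ fixed.

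\begin{lem}\label{wg}
If $\Pi$ is a monomial of degree $m_{ij}$ in the coordinates of each $\theta_{ij}$, then $\|\EE_U\Pi\|_p\le C^dn^{-d/2}\mathcal Z(m)$.
\end{lem}

\begin{proof}
The Weingarten formula \cite{CS} reads
$$\EE_U\Pi=\sum_{\pi,\rho}{\rm Wg}(\pi,\rho)\,{\rm Tr}_\rho .$$
Here $\pi$ is as in $\mathcal Z(m)$ and $\rho$ is any pairing, except that for $\beta=2$ both must pair each factor $U$ with a factor $\bar U$. The quantity ${\rm Tr}_\rho$ is a product, over the cycles of $\rho$, of traces of words in $B,B^\dagger$. The length of each word is the number of edges of its cycle.

The trace of a word of length $l$ in $B/\sqrt n$ and $B^\dagger/\sqrt n$ is a homogeneous polynomial in $\theta$. It has mean zero by Lemma \ref{ident}. Since $B_1,B_2$ have only $K$ nonzero columns, its gradient is at most $Cl\Lambda^{l-1}\sqrt{K/n}$. By \eqref{conc}, its $L^{pd/l}$ norm is at most $C^lx$. H\"older's inequality gives
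\begin{equation}\label{trace}
\|{\rm Tr}_\rho\|_p\le C^dn^{d/2}x^{c(\rho)}.
\end{equation}

We next use the Jucys--Murphy factorization, which holds for both groups \cite{ZJ}. For each $\pi$,
$${\rm Wg}(\pi,\cdot)=\prod_{k=1}^d(n+J_k)^{-1}\mathbf 1_{\{\pi\}},$$
where each $J_k$ is a sum of distinct transpositions of half-edges, all containing one common half-edge. Permutations act on pairings by relabelling.

Set $w(l)=\max(xl^{-2},\min(x,1))$, so that $w(l)\le x\le4^lw(l)$. Let $w(\rho)$ be the product of $w(l)$ over the cycle lengths of $\rho$. A transposition in $J_k$ has one of three effects on $\rho$. It may keep the cycle lengths. It may merge two cycles, which multiplies $w(\rho)$ by at most $\max(1,1/x)$. Or it may split the cycle through the common half-edge, of length $l$ say, into lengths $l_1\le l/2$ and $l-l_1$. Each $l_1$ occurs a bounded number of times, and $w(\rho)$ is then multiplied by at most $4w(l_1)$.

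Since $\sum_{l_1\le d}w(l_1)\le2x+d$, the norm of $J_k$ on $\ell^1(w)$ is at most $C(x+d+d/x)\le n/2$. Therefore
$$\sum_\rho|{\rm Wg}(\pi,\rho)|x^{c(\rho)}\le4^d(2/n)^dw(\pi)\le(8/n)^dx^{c(\pi)}.$$
Together with \eqref{trace}, this proves the lemma.
\end{proof}

\begin{lem}\label{low}
For $3\le d\le D$ and $p=\lceil n^{1/3}/d\rceil$, we have $\|\EE[A_d\mid H]\|_p\le(C\eta)^d$.
\end{lem}

\begin{proof}
By \eqref{Psi} and Cauchy's estimates, the absolute values of the Taylor coefficients of $\Psi$ of degree $l$ sum to at most $C^l/\sqrt{l!}$. In view of Lemma \ref{wg}, it suffices to prove
\begin{equation}\label{graphsum}
\sum_m\frac{n^{-d/2}\mathcal Z(m)}{\prod_{i,j}\sqrt{m_{ij}!}}\le(C\eta)^d,
\end{equation}
where no $m_{ij}$ equals $1$ or $2$. Only arrays in which each vertex $u$ has even degree $2k_u$ contribute. We discard isolated vertices. Then $\sum_uk_u=d$ and $k_u\ge2$. If $k_u=2$, then $u$ meets exactly one nonzero entry of $m$, and this entry is off-diagonal and equal to $4$.

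{\bf Estimate on $\mathcal Z(m)$.} Build $\pi$ vertex by vertex, in increasing order of $k_u$, always pairing the first free half-edge. At $u$ there are $k_u$ steps. Each has at most $2k_u$ choices, and at most one of them closes a cycle. A cycle closed at $u$ contains either a loop at $u$ or two edges joining $u$ to earlier vertices. The number of such cycles is therefore at most
$$e_u=m_{uu}+\tfrac12\sum_{j\text{ before }u}(m_{uj}+m_{ju}),$$
and $\mathcal Z(m)\le\prod_u(4k_u)^{k_u}(1+x/k_u)^{e_u}$. Distributing these factors over the edges gives
\begin{equation}\label{tij}
n^{-d/2}\mathcal Z(m)\le C^d\prod_{i,j}t_{ij}^{m_{ij}},\qquad t_{ii}=\frac{k_i+x}{\sqrt n},\qquad t_{ij}^2=\frac{k(k'+x)}n\quad(i\ne j),
\end{equation}
where $k=\min(k_i,k_j)$ and $k'=\max(k_i,k_j)$. If $k_i=k_j=2$ and $m_{ij}=4$, then $\{i,j\}$ is a connected component, and its exact factor in $\mathcal Z(m)$ is $3x^2+6x$. For pairs with $k_i=k_j=2$ we may therefore use $t_{ij}^4=x(1+x)/n^2$ instead, and we do so.

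{\bf Summation over $m$.} Fix the sequence $(k_u)$, with $v$ non-isolated vertices. Set
$$y_{ij}=\eta^{-1}\nu^{1/(2k_i)+1/(2k_j)}t_{ij}.$$
Then $\prod t_{ij}^{m_{ij}}=\eta^d\nu^{-v}\prod y_{ij}^{m_{ij}}$. The arrays with these degrees thus contribute at most $(C\eta)^d\nu^{-v}\exp(\sum_{i,j}g_{ij})$ to \eqref{graphsum}, where
$$g_{ij}=\log\Big(1+\sum_l y_{ij}^l/\sqrt{l!}\Big)$$
and $l$ runs over the possible nonzero values of $m_{ij}$. We always have $g_{ij}\lesssim\min(y_{ij}^2,y_{ij}^3)$. If $k=2$, then only $l=4$ is possible, and $g_{ij}\lesssim\min(y_{ij}^2,y_{ij}^4)$. Use the square when $k'\ge x$, and the higher power when $k'<x$ or $k'=2$. This gives
\begin{align*}
g_{ij}&\lesssim\eta^{-2}\nu^{2/3}kk'/n+\eta^{-3}\nu(kx/n)^{3/2}&&(i\ne j,\ k\ge3),\\
g_{ij}&\lesssim\eta^{-2}\nu^{5/6}k'/n+\eta^{-4}\nu^{5/3}x^2/n^2&&(k=2,\ k'\ge3),\\
g_{ij}&\lesssim\eta^{-4}x(1+x)/d^2&&(k=k'=2),\\
g_{ii}&\lesssim\eta^{-2}\nu^{2/3}k_i^2/n+\eta^{-3}\nu x^3n^{-3/2}&&(k_i\ge3).
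\end{align*}
By \eqref{sizes}, the first three bounds are $O(k_ik_j/d)$ and the last is $O(k_i)$. Hence $\sum_{i,j}g_{ij}\lesssim d$. There are at most $2^d\binom nv$ sequences $(k_u)$ with $v$ nonzero terms, and $\sum_v\binom nv\nu^{-v}\le e^d$. This proves \eqref{graphsum}.
\end{proof}

\subsection{Estimates on the remainder}

Let $\psi_k$ be the part of degree $k$ of the Taylor series of $\log\Psi$. Let $\chi:\CC^\beta\to[0,1]$ be smooth and radial, equal to $1$ on the unit ball and supported in the ball of radius $2$. By \eqref{Psi}, for $|s|\le2$ and all $\vartheta$,
$$\log|\Psi(s\vartheta)|\le f_s(\vartheta):=\chi(\vartheta/\tau)\Big(\Re\sum_{k=3}^5s^k\psi_k(\vartheta)+C|\vartheta|^6\Big)+C(|\vartheta|-\tau/2)_+^2 .$$

\begin{lem}\label{major}
For every $J\subset\{1,\dots,n\}$,
$$\Big\|\sup_{|s|\le2}\Big|\sum_{i\in J}\sum_jf_s(\theta_{ij})\Big|\Big\|_R\lesssim\tau R.$$
\end{lem}

\begin{proof}
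Let $\Xi=(V_+,Y/\sqrt n)$, and let $\Xi_S$ be its submatrix with rows in $S$. Suppose a real function $F$ of $\theta$ has Euclidean gradient $\Gamma$. We regard $\Gamma$ as $2\beta$ real $n\times n$ matrices, and norms of $\Gamma$ are summed over them. Differentiating $\theta=(V_+H+\bi Y)V^*$ gives
\begin{equation}\label{chain}
|\nabla F|\lesssim\Lambda\,\mathcal N,\qquad\mathcal N:=\|\Gamma\Xi\|_\HS+\|\Gamma^*\Xi\|_\HS\lesssim\Lambda\|\Gamma\|_\HS .
\end{equation}
Applying \eqref{conc} and \eqref{chain} to the centered variable $\theta_{ij}$, we get $\|\theta_{ij}\|_q\le C_q\sqrt{K/n}$ for each fixed $q$. In particular, the event $\max|\theta_{ij}|>\tau/2$ has probability smaller than any power of $1/n$.

Bilinear forms of $\Xi$ in fixed unit vectors are sub-Gaussian with variance parameter $O(1/n)$. A net argument and a union bound over $S$ show that, with probability at least $1-n^{-4R}$,
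\begin{equation}\label{deloc}
\Lambda\le4,\qquad\|\Xi_S\|^2\le C(R+|S|)\frac{\log n}n\quad\text{for all }S.
\end{equation}

{\bf The large entries.} Let $Q^2=\sum_{i,j}(|\theta_{ij}|-\tau/2)_+^2$, so that $\EE Q\le1$. The gradient $\Gamma$ of $Q$ satisfies $\|\Gamma\|_\HS\lesssim1$ and vanishes where $|\theta_{ij}|\le\tau/2$. On \eqref{deloc}, each row and column of $\theta$ has squared norm $O(R\log n)$. So each row and column of $\Gamma$ has $O(R\tau^{-2}\log n)$ nonzero entries. Using \eqref{deloc} again, together with $R/n=\tau^4$, we get $\mathcal N\lesssim\tau\log n$. The complement of \eqref{deloc} contributes $O(1/n)$ to the $L^{2R}$ norm of $|\nabla Q|$. By \eqref{conc}, $\|Q^2\|_R\lesssim R\tau^2\log^2n\le\tau R$.

The rest of the sum is a linear combination, with bounded coefficients, of boundedly many functions
$$F=\sum_{i\in J}\sum_j\chi(\theta_{ij}/\tau)P(\theta_{ij}).$$
Here $P(\vartheta)$ is $|\vartheta|^6$, or the real or imaginary part of a holomorphic monomial of degree $3$, $4$ or $5$. The moment bounds on $\theta_{ij}$ and Lemma \ref{ident}(ii) give $|\EE F|\lesssim K^3/n\lesssim\tau^2R$. By \eqref{conc} and \eqref{chain}, it is enough to show that
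\begin{equation}\label{Nbound}
\|\mathcal N\|_{2R}\lesssim\sqrt{K^3/n}+\tau\sqrt R .
\end{equation}
In all cases the map $\theta\mapsto\Gamma$ is $C\tau$-Lipschitz in the Hilbert--Schmidt norm.

{\bf Degree at least four.} Here $|\Gamma_{ij}|\lesssim|\theta_{ij}|^3$, so $\EE\|\Gamma\|_\HS^2\lesssim K^3/n$. Applying \eqref{conc} to $\|\Gamma\|_\HS$ gives \eqref{Nbound}.

{\bf Degree three.} Multiply the rows of $\Xi$ by independent signs $\epsilon_i$. This preserves the joint law and changes $\theta_{ij}$ to $\epsilon_i\epsilon_j\theta_{ij}$. It leaves $\Gamma$ unchanged, since $\Gamma_{ij}$ is an even function of $\theta_{ij}$. Averaging over the signs yields
$$\EE\mathcal N^2\lesssim\EE\sum_{i,j}|\theta_{ij}|^4(|\Xi_i|^2+|\Xi_j|^2)\lesssim K^3/n .$$
Moreover $|\nabla\mathcal N|\lesssim\tau\Lambda^3+\|\Gamma\|/\sqrt n$.

To bound $\|\Gamma\|$, fix real unit vectors $a,b$. Where the cutoff equals one, the nonzero entries of $\Gamma$ are real parts of holomorphic quadratic forms in $\theta_{ij}$. Hence $\EE\,a^T\Gamma b=O(1)$ by Lemma \ref{ident}(ii). The gradient of $a^T\Gamma b$ is $O(\tau\Lambda^2)$, so $\|a^T\Gamma b\|_n\lesssim\tau\sqrt n$. A net of $C^n$ pairs $(a,b)$ shows that the $L^n$ norm of $\|\Gamma\|$ is also $O(\tau\sqrt n)$. Thus $\||\nabla\mathcal N|\|_{2R}\lesssim\tau$, and \eqref{conc} gives \eqref{Nbound}.
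\end{proof}

\begin{lem}\label{trunc}
With $A_{\le D}=\sum_{d\le D}A_d$, we have $\EE|L_*-\EE_YA_{\le D}|\le e^{-cD}$.
\end{lem}

\begin{proof}
Put $R'=n^{1-\kappa/3}$ and $R_0=Rn^{-\kappa/11}$. For $b\in\FF$, let $\varphi(b)=\EE e^{i\beta\sqrt{1-\delta^2}\langle b,\xi\rangle}$ and $\varphi_*=\max(|\varphi|,1/2)$. Define
$$\mathcal I(V)=\int_{|y|^2>R'}\prod_j\varphi_*\big((yV^*)_j\big)\,e^{-\delta^2|y|^2/2}\,dy .$$
For a standard Gaussian $g\in\FF$ and an independent copy $\xi'$ of $\xi$,
$$\EE|\varphi(tg)|^2=\EE e^{-\beta(1-\delta^2)t^2|\xi-\xi'|^2/2}\le1-c\min(t^2,1).$$
Since $1-\varphi_*\ge(1-|\varphi|^2)/2$, a bound of the same form holds for $\EE\varphi_*(tg)$. The vector $\sqrt n\,yV^*/|y|$ is uniform on a sphere. The density of its first $\lfloor n/2\rfloor$ coordinates is at most $C$ times the Gaussian density, the ratio being a quotient of two chi-square densities. As $K\log(1/\delta)=o(R')$, we obtain
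$$\EE\,\mathcal I(V)\le(C/\delta)^{2K}e^{-cR'}\le e^{-2c_1R'}$$
for some $c_1>0$.

Let $\mathcal G$ be the event, determined by $(V_+,H)$, on which the following hold.
\begin{itemize}
\item[(a)] $\mathcal I(V)\le e^{-c_1R'}$, $\max_i|W_i|^2\le R$, and the submatrices $V_S$ satisfy the bound in \eqref{deloc}.
\item[(b)] With conditional probability at least $1-e^{-R}$, we have $\sum_{i\in J}\sum_jf_s(\theta_{ij})\le R_0$ for all intervals $J$ and all $|s|\le2$.
\end{itemize}
Lemma \ref{major} and Markov's inequality give $\PP(\mathcal G^c)\le e^{-cR}$. Fix $(V_+,H)\in\mathcal G$.

{\bf One row.} Let $w=W_i$ and $\vartheta_j=((w+\bi y)V^*)_j$, so that $\sum_j|\vartheta_j|^2=|w|^2+|y|^2$. If $|y|^2\le R'$, then $S=\{j:|\vartheta_j|>n^{-\kappa/9}\}$ has at most $2n^{1-\kappa/9}$ elements. Use the cubic bound in \eqref{Psi} off $S$, and the quadratic bound together with (a) on $S$. This gives
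\begin{equation}\label{row}
\prod_j|\Psi(s\vartheta_j)|\le\exp\big(n^{-\kappa/10}(R+|y|^2)\big),\qquad|s|\le2,\quad|y|^2\le R'.
\end{equation}
For larger $y$ we use $\EE|e^{\langle a,\xi\rangle}-1|\le C|a|e^{C|a|^2}$, which implies
$$|\EE e^{\beta\langle a+\bi b,\xi_\delta\rangle}|\le\varphi_*(b)\exp(C|a|+C|a|^2-\delta^2|b|^2/2).$$
So the region $|y|^2>R'$ contributes at most $e^{C\sqrt{nR}}\mathcal I(V)$ to $\EE_y\prod_j|\Psi(\vartheta_j)|$. Since $\sqrt{nR}=o(R')$ and $K=o(R)$, this and \eqref{row} give
\begin{equation}\label{rowtail}
\EE_y\mathbf 1_{|y|^2>R}\prod_j|\Psi(\vartheta_j)|\le e^{-cR}.
\end{equation}

{\bf Products of rows.} Let $\alpha_i(s)=\EE_y\mathbf 1_{|y|^2\le R}\prod_j|\Psi(s\vartheta_j)|$. By \eqref{row}, $\alpha_i(s)\le\EE_Ye^{T_i}$, where $T_i=\min(R_0,\sum_jf_s(\theta_{ij}))$. The $T_i$ are conditionally independent, so we can use the stopping argument of Hoffmann-J\o rgensen \cite{HJ}. Sum the $T_i$ along an interval $J$, and restart whenever the running sum exceeds $R_0$. Each completed run contributes at most $2R_0$. By (b), the probability of at least $k$ completed runs is at most $e^{-kR}$. Hence
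\begin{equation}\label{rows}
\prod_{i\in J}\alpha_i(s)\le\sum_{k\ge0}e^{-kR}e^{(2k+1)R_0}\le e^{2R_0},\qquad|s|\le2 .
\end{equation}

Let $\mathcal Y=\{\max_i|Y_i|^2\le R\}$. Expand $L_*$ according to the set of rows with $|Y_i|^2>R$. The complement of $k$ rows is a union of at most $k+1$ intervals, so \eqref{rowtail} and \eqref{rows} give
$$|L_*-\EE_Y\mathbf 1_{\mathcal Y}A(1)|\le\sum_{k\ge1}n^ke^{-ckR}e^{2(k+1)R_0}\le e^{-cR/2}.$$
Cauchy's formula on $|s|=2$ and \eqref{rows} give
$$\EE_Y\mathbf 1_{\mathcal Y}|A(1)-A_{\le D}|\le2^{-D}e^{2R_0}\le e^{-cD}.$$

{\bf Removing the cutoffs.} By \eqref{Psi} and Cauchy's estimate, $|A_d|\lesssim\|\theta\|_\HS^d\le(n\Lambda)^d$. Thus $\|A_{\le D}\|_2\le n^{2D}=e^{o(R)}$. Since $\PP((\mathcal G\cap\mathcal Y)^c)\le e^{-cR}$, we conclude that
$$\EE|L_*\mathbf 1_{\mathcal G}-\EE_YA_{\le D}|\le e^{-cD}.$$
Finally, $L_*\ge0$, and $\EE L_*=1=\EE A_{\le D}$ by Lemma \ref{ident}. Therefore $\EE L_*\mathbf 1_{\mathcal G^c}\le e^{-cD}$ as well.
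\end{proof}

\subsection{Estimates for the Ginibre ensembles}

In this subsection $X$ is a real or complex Ginibre matrix. Put $\zeta=\exp(-M^2/(n\log^2n))$.

\begin{lem}\label{gmres}
Let $v\in\FF^n$ be a unit vector independent of $X$, and fix $z\in\CC$ with $|z|\ge1-M/(10n)$. With probability at least $1-\zeta^5$, there is a polynomial $q$ of degree less than $M$ such that $|v-(X-z)q(X)v|\le\zeta$.
\end{lem}

\begin{proof}
Run the Arnoldi iteration from the single vector $v$. It produces orthonormal vectors $\phi_l(X)v$, where $\phi_0=1$ and
$$h_l\phi_{l+1}(z)=z\phi_l(z)-e_l,\qquad e_l=n^{-1/2}\sum_{a\le l}g_{al}\phi_a(z).$$
The $g_{al}$ are standard Gaussian, $\sqrt n\,h_l$ is the norm of a standard Gaussian vector in $\FF^{n-l-1}$, and all these variables are independent. Let $S_l=\sum_{a\le l}|\phi_a(z)|^2$. The polynomial $P=S_M^{-1}\sum_{a\le M}\overline{\phi_a(z)}\phi_a$ satisfies $P(z)=1$ and $|P(X)v|=S_M^{-1/2}$. So it suffices to prove $S_M\ge\zeta^{-2}$.

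Choose disjoint windows $[l,l+\ell)$ in $[M/2,M]$, with $\ell=\lceil30(n/M)\log n\rceil$. Their number can be taken of order $M^2/(n\log n)$. We claim that, given the past, $S_{l+\ell}>2S_l$ with probability at least $c$. The lemma then follows from the binomial tail bound.

With probability at least $1/2$, the mean of $h_j^2$ over the window is at most $1-M/(3n)$. Condition on such values of the $h_j$. Solving the recursion gives
$$\phi_{l+\ell}(z)=za_l\phi_l(z)-\sum_{j=l}^{l+\ell-1}a_je_j,\qquad a_j=\frac{z^{l+\ell-1-j}}{h_j\cdots h_{l+\ell-1}}.$$
The inequality of arithmetic and geometric means gives $|a_l|\ge e^{\ell M/(18n)}\ge n$.

Let $Z$ be the right side with $e_j$ replaced by $e_j\min(1,\sqrt{2S_l/S_j})$. The new variables are conditionally Gaussian martingale differences, with variances in $[S_l/n,2S_l/n]$. Put $\Sigma^2=|za_l\phi_l(z)|^2+\sum_j|a_j|^2S_l/n\ge nS_l$. Then $\EE|Z|^2\ge\Sigma^2$, and Burkholder's inequality gives $\EE|Z|^4\lesssim\Sigma^4$. By the Paley--Zygmund inequality, $|Z|^2\ge nS_l/2$ with probability at least $c$. On this event $S_{l+\ell}\le2S_l$ is impossible, since it would imply $Z=\phi_{l+\ell}(z)$.
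\end{proof}

\begin{lem}\label{gin}
{\rm (i)} For $z\in\CC$ and $s>0$, $\PP(\|(X-z)^{-1}\|\ge1/s)\le Cn^2s$.

{\rm (ii)} The probability that two eigenvalues are within distance $s$ is at most $n^Cs$.

{\rm (iii)} For fixed $t\ge0$, $\PP(\max_i\Re\sigma_i\le1-t/\sqrt n)\ge\exp(-Cn^{1/4}\log n)$.
\end{lem}

\begin{proof}
(i) On this event, some column of $X-z$ is within $\sqrt ns$ of the span of the others. Its scalar product with a unit normal to that span has a real or imaginary part that is conditionally Gaussian with variance at least $1/(2n)$. A union bound gives (i).

For (ii) and (iii) we work with the eigenvalues of $\sqrt nX$. A \emph{block} is one eigenvalue if $\beta=2$. If $\beta=1$, it is a conjugate pair or two real eigenvalues. By the joint densities of \cite{Ginibre,Edelman}, every $F\ge0$ satisfies
$$\EE\sum_{\text{blocks }\mathsf b}F(\mathsf b,\text{the other eigenvalues})=\int\lambda(dS)\int F(\mathsf b,S)\,\mu_S(d\mathsf b),$$
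where $\lambda$ has mass at most $n^2$ and $\mu_S$ is a probability measure. Let $P(z)=\prod_{\sigma\in S}(z-\sigma)$ and $f(z)=|P(z)|^2e^{-|z|^2}$. For $\beta=2$, the density of $\mu_S$ is proportional to $f$. For $\beta=1$, up to a common normalization and factors bounded above and below, it is $\min(\Im z,1)f(z)$ on conjugate pairs and $|x-x'|\sqrt{f(x)f(x')}$ on real pairs.

Let $f_0$ be the maximum of $f$ on $\{|z|\le\sqrt n-t-2\}$. The maximum principle for $P(z)/z^n$ outside this disc gives
$$f(z)\le Cf_0e^{-(|z|-\sqrt n)_+^2},\qquad z\in\CC .$$
The sub-mean inequality for $|P(z)e^{-\bar z_0z}|^2$ gives $f(z_0)\le C\int_{|z-z_0|\le1}f$. Apply it at a point where $f_0$ is attained. A sufficiently thin strip of fixed width around $\RR$ carries at most half of this integral. Hence the normalizing constant of $\mu_S$ lies between $cf_0$ and $n^Cf_0$.

It follows that the density of $\mu_S$ is at most $n^C$, with Gaussian decay beyond $\sqrt n$. This proves (ii): a small gap requires two close real eigenvalues, a close conjugate pair, or a non-real block close to a point of $S$. It also follows that $\mu_S$ gives mass at least $n^{-C}$ to non-real blocks inside $\{|z|\le\sqrt n-t-1\}$.

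Let $N$ count the eigenvalues with $|\Re z|>\sqrt n-t$, omitting a real eigenvalue if it is the only real one. If $N\ge1$, some block contains a counted eigenvalue. Replacing it by a non-real block in the above disc decreases $N$. Hence $\PP(N=j)\le n^C\PP(N<j)$ for $j\ge1$, and so $\PP(N=0)\ge n^{-Cj}\PP(N\le j)$.

The one-point densities of the real and of the non-real eigenvalues are $O(e^{-c(|z|-\sqrt n)_+^2})$, by the formulas in \cite{Ginibre,Edelman,EKS}. Thus $\EE N\lesssim n^{1/4}$. Taking $j=\lceil2\EE N\rceil$ gives $\PP(N=0)\ge\exp(-Cn^{1/4}\log n)$. By the symmetry $X\mapsto-X$, requiring an omitted eigenvalue to be nonpositive costs at most a factor $1/2$. This proves (iii).
\end{proof}

\section{Proofs of Theorems \ref{TH1} and \ref{TH2}}

Both theorems rest on the following proposition.

\begin{prop}\label{key}
Under Assumption \ref{ass}, the law of $H$ for $G=\sqrt nX_\delta$ has a density $L$ with respect to its Gaussian law, and
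$$\EE^{\rm Gin}\big(|L-1|-n^{-\kappa/36}\big)_+\le e^{-n^{1/3}}.$$
\end{prop}

\begin{proof}
All expectations in this proof are Gaussian. We have $L=\EE[L_*\mid H]$. Put $a_d=\EE[A_d\mid H]$ and $\eta_1=\eta^{1/3}=n^{-\kappa/36}$. Lemma \ref{trunc} gives $\EE|L-1-\sum_{d=3}^Da_d|\le e^{-cD}$. Lemma \ref{low}, in which $pd\ge n^{1/3}$, gives
$$\EE(|a_d|-\eta_1^d)_+\le\eta_1^d\,\EE|a_d/\eta_1^d|^p\le\eta_1^d(C\eta/\eta_1)^{pd}\le\eta_1^de^{-n^{1/3}}.$$
Summing over $3\le d\le D$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{TH2}}

Take $\kappa=\varepsilon/4$. Truncate $L$ to the interval $[1-n^{-\kappa/36},1+n^{-\kappa/36}]$ and normalize the result to a probability density $\widehat L$. Let $(X',v_1',v_2')$ have the Gaussian law weighted by $\widehat L(H)$. Then (i) holds with $c=\kappa/40$. By Proposition \ref{key}, we can couple $(X',v_1',v_2')$ with $(X,X_\delta,v_1,v_2)$ so that the two matrices $H$ agree with probability at least $1-Ce^{-n^{1/3}}$.

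Set $\omega=e^{-n^{1/3-3\kappa}}$. Then $\delta\le\zeta$, and $\zeta$ is smaller than every fixed power of $\omega$. For a large constant $C_0$, let
$$\mathcal D=\Big\{1-\frac M{10n}\le|z|\le C_0+1\Big\},\qquad\mathcal D'=\Big\{1-\frac M{20n}\le|z|\le C_0\Big\}.$$
Write $\mathcal R(z)=(X-z)^{-1}$ and $\mathcal R'(z)=(X'-z)^{-1}$. Call $z$ \emph{good} if the conclusion of Lemma \ref{gmres} holds for both $(X',v_1')$ and $(X',v_2')$.

We make three measurable choices, which depend on the matrices and not on the starting vectors. For each eigenvalue of $X$ or $X'$, choose a unit left eigenvector $u$ or $u'$. For each $z$, choose a unit vector $u(z)$ minimizing $|u(z)^*(X-z)|$. For each pair $i<j$, use the Schur form to choose an $n\times2$ isometry $O$ with $O^*X=TO^*$, where $T$ has eigenvalues $\sigma_i,\sigma_j$.

With probability at least $1-\omega$, all of the following hold.
\begin{enumerate}
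\item The two matrices $H$ agree, $\|X\|,\|X'\|\le C_0$, and $\|X-X_\delta\|\le C\delta$.
\item The points of $\mathcal D$ that are not good have area at most $\zeta^3$.
\item The eigenvalues of $X'$ are at least $\omega^2$ apart.
\item For each integer $1\le a\le70$, the set $\{z\in\mathcal D:\|\mathcal R'(z)\|>\omega^{-a}\}$ has area at most $\omega^{a-2}$.
\item The set $\{z\in\mathcal D:|u(z)^*v_1|<\omega^{70}\}$ has area at most $\omega^{68}$.
\item All chosen $u,u',O$ satisfy $|u^*v_1|\ge\omega^2$, $|u'^*v_1'|\ge\omega^2$ and $|\det O^*(v_1,v_2)|\ge\omega^4$.
\end{enumerate}
Indeed, (1) uses the standard norm bound for sub-Gaussian matrices. Items (2)--(4) follow from Lemmas \ref{gmres} and \ref{gin}, Fubini's theorem and $\widehat L\le2$. For (5) and (6), write $(v_1,v_2)$ as the orthonormalization of two Gaussian vectors. This gives $\PP(|u^*v_1|\le s)\le C\sqrt ns+e^{-n}$. Exposing the two vectors in turn gives the same bound for $\PP(|\det O^*(v_1,v_2)|\le s^2)$. The rest of the argument is deterministic.

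Let $z$ be good, let $\alpha\in\CC^2$ be a unit vector, and put $v_\alpha=\alpha_1v_1+\alpha_2v_2$, and likewise $v'_\alpha$. There is a vector $x'=q_1(X')v_1'+q_2(X')v_2'$, with $\deg q_i<M$, such that
\begin{equation}\label{xprime}
|v_\alpha'-(X'-z)x'|\le2\zeta,\quad\text{and hence}\quad|x'|\le|\mathcal R'(z)v_\alpha'|+2\zeta\|\mathcal R'(z)\| .
\end{equation}
Since the matrices $H$ agree, the vector $x=q_1(X_\delta)v_1+q_2(X_\delta)v_2$ satisfies
\begin{equation}\label{transfer}
|x|=|x'|,\qquad|v_\alpha-(X-z)x|\le C\zeta(1+|x|).
\end{equation}

We also need a way to pass from area bounds to pointwise bounds. Let $s$ be a fixed power of $\omega$. Suppose that one of the two matrices has no eigenvalue in an open disc of radius $s$ contained in $\mathcal D$, and that its resolvent norm exceeds $b\ge1$ only on an area of at most $s^2\omega$ in that disc. On the concentric disc of radius $3s/4$, the logarithm of the resolvent norm is subharmonic, and by Cramer's rule it is at most $n\log(C/s)\le n^2$. The sub-mean inequality then shows that
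\begin{equation}\label{sub}
\text{the resolvent norm is at most $2b$ on the concentric disc of radius $s/2$.}
\end{equation}
In particular, by (4), for integers $1\le a\le31$ and $z$ within $\omega$ of $\mathcal D'$,
\begin{equation}\label{res}
{\rm dist}(z,{\rm spec}\,X')\ge\omega^a\quad\Longrightarrow\quad\|\mathcal R'(z)\|\le\omega^{-2a-5}.
\end{equation}

{\bf Step 1.} \emph{Every eigenvalue $\sigma\in\mathcal D'$ of $X$ is within $\omega^{30}$ of an eigenvalue of $X'$.} Suppose not. By (2), there is a good $z$ with $|z-\sigma|\le\zeta$. Take $\alpha=(1,0)$. Then \eqref{xprime} and \eqref{res} give $|x|\le2\omega^{-67}$. Pairing \eqref{transfer} with the left eigenvector $u$ gives $|u^*v_1|\lesssim\zeta\omega^{-67}$, contrary to (6).

{\bf Step 2.} \emph{For each eigenvalue $\sigma'\in\mathcal D'$ of $X'$, at most one eigenvalue of $X$, counted with multiplicity, is within $\omega^{30}$ of $\sigma'$.} By (3) and \eqref{res}, $\|\mathcal R'\|\le\omega^{-11}$ on the circle $|z-\sigma'|=\omega^3$. Choose an orthonormal basis $\alpha,\tilde\alpha$ of $\CC^2$ with $u'^*v'_\alpha=0$, where $u'$ belongs to $\sigma'$. Both $\mathcal R'(z)v'_\alpha$ and $(z-\sigma')\mathcal R'(z)$ are holomorphic inside the circle, so both are bounded there by $\omega^{-11}$.

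Take a good $z$ with $\omega^{30}\le|z-\sigma'|\le2\omega^{30}$. The vectors in \eqref{transfer} for $\alpha$ and $\tilde\alpha$ satisfy $|x|\le2\omega^{-11}$ and $|\tilde x|\le2\omega^{-41}$. If two eigenvalues of $X$ were within $\omega^{30}$ of $\sigma'$, their isometry $O$ would satisfy
$$O^*(v_\alpha,v_{\tilde\alpha})=(T-z)\,O^*(x,\tilde x)+\mathcal E,\qquad\|\mathcal E\|\lesssim\zeta\omega^{-41},$$
with $|\det(T-z)|\le9\omega^{60}$. Taking determinants and using (6) gives $\omega^4\lesssim\omega^8$, which is false.

{\bf Step 3.} \emph{At least one eigenvalue of $X$ is within $\omega^{30}$ of $\sigma'$.} Outside a subset of $\mathcal D$ of area at most $3\omega^{68}$, the point $z$ is good, $\|\mathcal R'(z)\|\le\omega^{-70}$ and $|u(z)^*v_1|\ge\omega^{70}$. For such $z$, pairing \eqref{transfer} with $u(z)$ gives
$$\omega^{70}\le2\omega^{-70}|u(z)^*(X-z)|+C\zeta\omega^{-70},$$
so $\|\mathcal R(z)\|\le4\omega^{-140}$. If the claim failed, \eqref{sub} would give $\|\mathcal R(z)\|\le8\omega^{-140}$ for $|z-\sigma'|\le\omega^{30}/2$. Choose a good $z$ with $|z-\sigma'|\le\zeta$, and take $\alpha=(1,0)$. Then \eqref{transfer} implies $|x|\lesssim\omega^{-140}$. On the other hand, pairing \eqref{xprime} with $u'$ gives $\omega^2\le2\zeta+\zeta|x|$. These two bounds are incompatible.

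Match each eigenvalue of $X'$ in $\mathcal D'$ with the eigenvalue of $X$ given by Steps 2 and 3. This matching is injective by (3). By Step 1, it uses every eigenvalue of $X$ of modulus at least $1-n^{-1/3-\varepsilon}$. Match the remaining eigenvalues arbitrarily. Since $\omega\le e^{-n^{1/3-\varepsilon}}$, this proves (ii). \qed

\subsection{Proof of Theorem \ref{TH1}}

Apply Theorem \ref{TH2} with $\varepsilon/2$, and put $s=e^{-n^{1/3-\varepsilon/2}}$. On the event in (ii),
$$N_{r+s}(X')\le N_r(X)\le N_{r-s}(X').$$
For a Ginibre matrix, the laws of $X^{\rm Gin}/(r-s)$ and $X^{\rm Gin}/(r+s)$ are at total variation distance $O(ns)$. Hence $\EE^{\rm Gin}(N_{r-s}-N_{r+s})\lesssim n^2s$. By (i), it follows that
$$\PP\big(N_r(X)\ne N_r(X')\big)\le Cn^2s\le e^{-n^{1/3-\varepsilon}}.$$
Again by (i), $|\PP(N_r(X')\in E)-\PG(N_r\in E)|\le n^{-c}\PG(N_r\in E)$. \qed

\section{The probability of stability at the critical point}

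Let $\Phi$ be the standard normal distribution function. Put $h_t(s)=\log\Phi(t+s)$ and
$$a(t)=-\frac1\pi\int_0^\infty\sqrt s\,h_t(s)\,ds,\qquad b(t)=\frac1{16\pi^2}\iint_{\RR^2}\Big(\frac{h_t(x^2)-h_t(y^2)}{x-y}\Big)^2dx\,dy .$$

\begin{thm}\label{TH3}
Let Assumption \ref{ass} hold and fix $t\in\RR$. There is $c>0$ such that, uniformly in $r\ge1+t/\sqrt{4n}$,
\begin{equation}\label{ratio}
\frac{\PP(\max_i\Re\sigma_i\le r)}{\PG(\max_i\Re\sigma_i\le r)}=1+O(n^{-c}).
\end{equation}
If $\beta=2$, then moreover
\begin{equation}\label{explicit}
\PP\Big(\max_i\Re\sigma_i\le1+\frac t{\sqrt{4n}}\Big)=\exp\big(-a(t)n^{1/4}+b(t)+o(1)\big).
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{gin}(iii), the denominator in \eqref{ratio} is at least $\exp(-Cn^{1/4}\log n)$. Theorem \ref{TH1} with $\varepsilon=1/24$ therefore gives \eqref{ratio}.

It remains to prove \eqref{explicit} for the complex Ginibre ensemble. This is a Gaussian computation with known tools, for which we claim no novelty. It reduces to GUE eigenvalues with independent displacements, a model studied in \cite{Joh}.

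Let $F$ be the indicator of $(-\infty,\sqrt n+t/2]$, and let $\widetilde F$ be its convolution with $N(0,1/4)$. Let $z$ be a standard complex Gaussian and let $x\sim N(0,1/4)$. For real $u,v$,
$$\EE F(\Re z)e^{uz+v\bar z}=e^{uv}\,\EE F\big(\Re z+\tfrac{u+v}2\big)=\EE\widetilde F(x)\,e^{2ux-u^2/2}e^{2vx-v^2/2}.$$
Compare the coefficients of $u^jv^k$. The matrix of $F(\Re z)$ in the basis $z^j/\sqrt{j!}$ equals the matrix of $\widetilde F$ in the orthonormal Hermite basis. Andr\'eief's identity gives
\begin{equation}\label{gue}
\PG\Big(\max_i\Re\sigma_i\le1+\frac t{\sqrt{4n}}\Big)=\EE\exp\sum_jh_t(s_j),\qquad s_j=\sqrt n(2-\lambda_j),
\end{equation}
where the $\lambda_j$ are GUE eigenvalues with limiting density $\rho_{\rm sc}$ on $[-2,2]$.

By \cite{LR}, $\PP(\min_js_j<-m)\le C\exp(-cm^{3/2}n^{1/4})$ for fixed $m>0$. Choose $m$ large. Let $h\le0$ be smooth, equal to $h_t$ on $[-m,\infty)$ and zero on $(-\infty,-m-1]$. Replacing $h_t$ by $h$ in \eqref{gue} makes an error $o(e^{-a(t)n^{1/4}})$. Set
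$$S_n(g)=\sum_jg(s_j)-n\int g\big(\sqrt n(2-\lambda)\big)\rho_{\rm sc}(\lambda)\,d\lambda .$$
For $g=h$, the subtracted term equals $-a(t)n^{1/4}+o(1)$.

We use two known results. First, by \cite[Theorem 2.11]{LSX} (see also \cite{BW}), for $g\in C_c^2(\RR)$ the variable $S_n(g)$ converges in law to a centered Gaussian with variance
$$\frac1{8\pi^2}\iint_{\RR^2}\Big(\frac{g(x^2)-g(y^2)}{x-y}\Big)^2dx\,dy.$$
Second, by \cite[Theorem 1.1 and Remark 1.3]{BMP}, the Stieltjes transforms of the empirical measure and of $\rho_{\rm sc}$ at $E+iy$ differ by $O(1/(ny))$ in $L^2$, uniformly for $|E|\le2$ and small $y>0$. By the Helffer--Sj\"ostrand formula, $\|S_n(g)\|_2\lesssim\|g\|_{C^2}$ when $g$ is supported in a subinterval of $[0,4\sqrt n]$ of length $2$. The function $h$ and its derivatives have Gaussian decay. A partition of unity therefore shows that $S_n(h)$ is bounded in $L^2$ and converges in law to $N(0,2b(t))$.

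Finally we check uniform integrability, in the spirit of \cite{BD}. Let $P$ be the projection defining the GUE process, regard $h$ as a multiplication operator, and let $P_u$ be the projection onto $e^{uh/2}\,{\rm ran}\,P$. Then
$$\frac{d^2}{du^2}\log\EE e^{uS_n(h)}=\|(1-P_u)hP_u\|_\HS^2,$$
$$(1-P_u)hP_u=(1-P_u)e^{uh/2}\,(1-P)hP\,e^{-uh/2}P_u .$$
Since $h$ is bounded, the second derivative is $O({\rm Var}\,S_n(h))=O(1)$ for $0\le u\le2$. Hence $\EE e^{2S_n(h)}$ is bounded, and $\EE e^{S_n(h)}\to e^{b(t)}$. This proves \eqref{explicit}.
\end{proof}

\end{document}
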